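# Simultaneously Attainable Learning Rates for the Gaussian Kernel with Unbounded and Non-Identical Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Wang analyzed least squares ERM for unbounded samples whose distributions converge at speed $i^{-b}$ in the dual of a Hölder space $C^s$. The regression function is Hölder continuous and lies in an interpolation space of order $\theta$, and their algorithm is tuned using both $\theta$ and $b$. For independent samples, a fixed Gaussian kernel on a cube in $\mathbb R^d$, and $0<s<1$, we determine exactly which families of worst-case rate exponents, indexed by $(\theta,b)$, a single algorithm can attain. The exponents $\theta\min\{b,1\}$ of Nie and Wang can be attained without knowing the two parameters if and only if $d\le5$. The minimax exponents can be so attained if and only if $d\le1+2s$. All rates are up to factors $m^{o(1)}$ in the sample size $m$.

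**Keywords:** Learning Theory, Non-Identical Sampling, Unbounded Sampling, Adaptation, Lower Bound

## 1. Introduction

Let $X=[-\frac12,\frac12]^d$ carry the maximum norm $|\cdot|$. A distribution $\rho$ on $X\times\mathbb R$ has a marginal $\rho_X$ and a regression function $f_\rho(x)=\int y\,d\rho(y|x)$. The excess least squares error of a function $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. The learner receives independent points $z_i=(x_i,y_i)\sim\rho^{(i)}$, $1\le i\le m$, and returns a function $f_{\mathbf z}$.

We use the sampling model of Nie and Wang [1], with fixed constants. Fix $0<s<1$. Write $|f|_s$ for the Hölder seminorm, $\|f\|_{C^s}=\|f\|_\infty+|f|_s$ and $\|f\|_{\rm Lip}=\|f\|_\infty+|f|_1$. For all $i$ and $x$ we assume
$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le i^{-b},\qquad \|\rho^{(i)}(\cdot|x)-\rho(\cdot|x)\|_{(C^s(\mathbb R))^*}\le i^{-b}.\tag{1}$$
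The value $b=\infty$ means identical sampling. Outputs may be unbounded, subject to
$$\int|y|^n d\rho(y|x)\le4\cdot2^nn!,\qquad\int|y|^nd\rho^{(i)}(y|x)\le4\cdot2^nn!\qquad(n\ge2).\tag{2}$$
Given a Banach space $H\subset C(X)$ and $0<\theta\le1$, put
$$\|f\|_{\theta,\infty}=\sup_{t>0}t^{-\theta}\inf_{h\in H}\{\|f-h\|_\rho+t\|h\|_H\}.$$
The regression function is required to satisfy
$$\|f_\rho\|_\infty\le1,\qquad|f_\rho|_s\le1,\qquad\|f_\rho\|_{\theta,\infty}\le1.\tag{3}$$

We consider two conditions on $H$.

**(H1)** For all $f\in H$ and $k\ge0$, we have $\|f\|_{\rm Lip}\le C_H\|f\|_H$ and $\inf_{\deg p\le k}\|f-p\|_{\rm Lip}\le C_He^{-k}\|f\|_H$, where $p$ ranges over polynomials.

**(H2)** $H$ contains a function $g(x)=\langle x,e_1\rangle g_0(x)$ with $g_0\ge1$ continuous.

**Example 1.** *The reproducing kernel Hilbert space of the Gaussian kernel $K(x,x')=\exp(-\|x-x'\|_2^2/2\sigma^2)$ satisfies both conditions.* By the derivative reproducing property [2], the $n$-th derivative of $f$ in any unit direction is at most $\sigma^{-n}\sqrt{2^nn!}\,\|f\|_H$. So the $n$-th homogeneous Taylor term at $0$ is at most $C^n(n!)^{-1/2}\|f\|_H$ on $X$. Markov's inequality for polynomials then gives (H1). For (H2), take a multiple of $\partial_{x'_1}K(\cdot,x')|_{x'=0}$.

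The Gaussian kernel is the example named in [1, Remark 1]. It meets the capacity condition of [1] with every positive exponent. For this kernel, the rate stated in [1, Theorem 1] is therefore arbitrarily close to $m^{-\theta\min\{b,1\}}$. The radius of the hypothesis ball used there depends on $\theta$ and $b$. Both parameters refer to the limit distribution, which is never sampled. We ask how far the rates can be improved, and what is lost when the parameters are unknown.

**Definition 1.** *Let $\mathcal P(\theta,b)$ be the class of all $(\rho,(\rho^{(i)})_{i\ge1})$ satisfying (1)–(3). Let $J$ be a nonempty set of pairs $j=(\theta_j,b_j)\in(0,1]\times(0,\infty]$. A family $(\alpha_j)_{j\in J}$ of nonnegative numbers is attainable if one algorithm, possibly randomized, satisfies*
$$\sup_{\mathcal P(\theta_j,b_j)}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le m^{-\alpha_j+o(1)}\qquad\text{for every }j\in J.$$

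Put
$$D=\frac{d-1}{s},\qquad\kappa=\kappa(\theta)=\frac{s(1-\theta)}{2\theta},\qquad\kappa_j=\kappa(\theta_j),$$
$$\alpha^*(\theta,b)=\min\Big\{1,\ b,\ \max\Big\{\frac2{D+2},\ \frac{Db+2-s}{D(1+\kappa)+2-s}\Big\}\Big\},\qquad\alpha^*(\theta,\infty)=1.$$
When $\alpha_j\le1$ and $D\alpha_j>2$, we also put
$$u_j=\frac{1-\alpha_j}{D-2},\qquad\beta_j=b_j+(2-s)u_j,\qquad T_j=\min\Big\{b_j+u_j,\ \frac{\beta_j}{1+\kappa_j}\Big\}.$$

**Theorem 1.** *Let $H$ satisfy (H1) and (H2). A family $(\alpha_j)_{j\in J}$ is attainable if and only if*

*(i) $\alpha_j\le\alpha^*(\theta_j,b_j)$ for every $j\in J$; and*

*(ii) for all $j,j'\in J$ with $D\alpha_j>2$,*
$$\alpha_{j'}\le T_j\qquad\text{or}\qquad\alpha_j+\kappa_{j'}\alpha_{j'}\le\beta_j.$$

Condition (i) is equivalent to
$$\alpha_j\le\min\{1,b_j\},\quad\text{and}\quad(1+\kappa_j)\alpha_j\le b_j+\frac{(2-s)(1-\alpha_j)}D\ \text{ if }\alpha_j>\frac2{D+2}.\tag{4}$$
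It follows that
$$\alpha_j\le T_j\quad\text{and}\quad u_j<1/D<b_j\qquad\text{whenever }D\alpha_j>2.\tag{5}$$
Thus (ii) is automatic for a single class, and $\alpha^*$ is the minimax exponent. The main content of the theorem is (ii), which measures the conflict between classes.

**Corollary 1.** *Under (H1) and (H2), the exponents $\theta\min\{b,1\}$, $(\theta,b)\in(0,1)\times(0,\infty]$, form an attainable family if and only if $d\le5$.*

**Corollary 2.** *Under (H1) and (H2), the minimax exponents $\alpha^*(\theta,b)$ form an attainable family*

*(a) over all $\theta$, for every fixed $b$;*

*(b) over all $b$, for a fixed $\theta$, if and only if $(1-\theta)(d-1)(d-1-2s)\le4s(2-s)\theta$;*

*(c) over all $(\theta,b)$ if and only if $d\le1+2s$.*

**Example 2.** Let $d=11$ and $s=\frac12$. The classes $\mathcal P(\frac15,\infty)$ and $\mathcal P(1,\frac12)$ have minimax exponents $1$ and $\frac12$. One algorithm attains $\frac{19}{36}\approx0.528$ on the first and $\frac12$ on the second. But every algorithm attaining $0.55$ on the first has exponent at most $0.1$ on the second.

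**Remark 1.** Necessity in Theorem 1 uses only (H2). It therefore also holds for Sobolev and Hölder spaces $H$, although it need not be sharp there. The lower bounds use Gaussian noise and no drift in the conditional distributions. Sufficiency uses only (H1).

Convergence of marginals in a Hölder dual goes back to Smale and Zhou [3] and Hu and Zhou [4]. Batch algorithms were studied in [5] [6], and the moment condition comes from [7]. Nie and Wang [1] added drifting, unbounded conditional distributions. These works give upper bounds with tuning that depends on the parameters. Theorem 1 improves the exponent of [1] to $\alpha^*$ when the parameters are known. Corollary 1 shows that for $d\ge6$ even the weaker exponents of [1] cannot be made parameter-free, by validation or by any other method.

In other models, adaptation to a change of distribution is possible. Mazzetto and Upfal [8] adapt to unknown drift at the scale of uniform convergence bounds, and Kpotufe and Martinet [9] adapt to an unknown transfer exponent. Chao and Dobriban [10] study minimax estimation at a given level of Wasserstein contamination. The closest impossibility results that we know concern multitask classification [11] and pointwise density estimation with contaminated data [12]. In [12], adaptation to smoothness and contamination level together is impossible. The obstruction here arises for the integrated error, with correctly distributed labels, and it can persist when $\theta$ is known.

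Our algorithm borrows penalized model selection [13], differencing of neighbouring responses [14], a selection rule in the spirit of Lepski [15], and randomly shifted dyadic cubes [16]. The lower bounds use Assouad's method [17], applied to two risks at once as in constrained risk inequalities [18].

## 2. Algorithm and Error Decomposition

In Sections 2–5 we assume (H1), (i) and (ii). Write $[t]_a=\max\{-a,\min\{a,t\}\}$ and $\bar p=[p]_1$. Set
$$k=\lceil\log^2m\rceil,\qquad\Lambda=e^{\sqrt{\log m}}.$$
Let $\Pi$ be a $1/m$-net, in the norm $\|\cdot\|_{\rm Lip}$, of the polynomials of degree at most $k$ and norm at most $e^k$. By a volume argument, we may take $0\in\Pi$ and $\log|\Pi|\le Ck^{d+1}$.

Only the indices $I=\{i:m/2<i\le m\}$ are used. Independent fair coins split $I$ into $I_1$ and $I_2$. If $I_1$ is empty, the output is $0$. Put $\hat P_n=\frac1m\sum_{i\in I_n}\delta_{x_i}$ for $n=1,2$, and $\hat P=\hat P_1+\hat P_2$.

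**Step 1: a pilot estimate.** Let $G\subset X$ be a $\frac14m^{-1/s}$-dense set of $O(m^{d/s})$ points, and let $V=m^{-1}\mathbb Z\cap[-1,1]$. For $p\in\Pi$ and nonempty $S\subset G\times V$, let $h_{p,S}(x)$ be the median of the three numbers
$$\bar p(x),\qquad\Big[\max_{(z,c)\in S}(c-|x-z|^s)\Big]_1,\qquad\Big[\min_{(z,c)\in S}(c+|x-z|^s)\Big]_1.$$
Let $\mathcal E_{\mathbf z}(h)=\frac1m\sum_{i\in I_1}(h(x_i)-y_i)^2$, and let $\hat h$ minimize $\mathcal E_{\mathbf z}(h_{p,S})+|S|\log^2m/m$. Finally, let $\phi$ minimize $\|\phi-\hat h\|_{L^2(\hat P_1)}$ subject to $\|\phi\|_\infty\le1$ and $|\phi|_s\le1$.

**Step 2: anchors.** Let $L=\lceil s^{-1}\log_2m\rceil$ and $a_l=2^{-ls}$, so that $a_L\le1/m$. Draw $v$ uniformly from $[0,1)^d$. The only cube of level $0$ is $X$. For $1\le l\le L$, the cubes of level $l$ are the nonempty sets $X\cap(v+2^{-l}(n+[0,1)^d))$, $n\in\mathbb Z^d$.

Call a cube *occupied* if it contains some $x_i$ with $i\in I_1$. The least such $i$ is its *anchor*. Let $l(x)$ be the largest level at which the cube containing $x$ is occupied. Let $\iota(x)$ be the anchor of that cube, and put $\nu(x)=x_{\iota(x)}$ and $X_l=\{x:l(x)=l\}$.

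**Step 3: increments.** For $l<L$ and $x\in X_l$ define
$$\Delta_p(x)=[\bar p(x)-\bar p(\nu(x))]_{a_l},\qquad\Delta_\rho(x)=f_\rho(x)-f_\rho(\nu(x)).$$
Note that $|\Delta_\rho|\le a_l$. We fit these increments to differences of responses, using
$$\mathcal E_l(\Delta)=\frac1m\sum_{i\in I_2,\ x_i\in X_l}\big(\Delta(x_i)-y_i+y_{\iota(x_i)}\big)^2.$$
Put
$$M_l(j)=\min\{\mathcal E_l(\Delta_p):p\in\Pi,\ \|p\|_{\rm Lip}\le\Lambda m^{\kappa_j\alpha_j/s}\},\qquad F_l=\inf_{j\in J}\{M_l(j)+\Lambda m^{-\alpha_j}\}.$$
Call $p\in\Pi$ *feasible* if $\mathcal E_l(\Delta_p)\le F_l$. Let $\hat p_l$ be a feasible polynomial of least norm $\|\cdot\|_{\rm Lip}$. The output is
$$f_{\mathbf z}=\phi\circ\nu+\Delta_{\hat p_l}\ \text{ on }X_l\ (l<L),\qquad f_{\mathbf z}=\phi\ \text{ on }X_L.$$

For the analysis, fix $j=(\theta,b)\in J$ and a member of $\mathcal P(\theta,b)$. Drop the subscript from $\alpha_j,\kappa_j,u_j,\beta_j,T_j$, and put $\epsilon=m^{-b}$. We write $A\lesssim B$ if $A\le C(\log m)^CB$ for all $m\ge m_0$. The constants $C$ and $m_0$ depend only on $d,s,C_H,\theta,b$.

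By (1) and Kantorovich–Rubinstein duality for the metric $|x-x'|^s$, there is a coupling $\Gamma_i$ of $\rho_X^{(i)}$ and $\rho_X$ with $\int|x-x'|^sd\Gamma_i\le2i^{-b}$. Put
$$\Gamma=\frac1m\sum_{i\in I}\Gamma_i,\qquad P=\frac1m\sum_{i\in I}\rho_X^{(i)},\qquad P_2=\frac1m\sum_{i\in I_2}\rho_X^{(i)}.$$
Then $\int|x-x'|^sd\Gamma\le C\epsilon$ and $P_2\le P$. Apply the triangle inequality under $\Gamma_i$ and sum over $i\in I_2$. This gives
$$\frac{|I_2|}m\|f_{\mathbf z}-f_\rho\|_\rho^2\le3\int(f_{\mathbf z}-f_\rho)^2dP_2+3\int\big(f_{\mathbf z}(x)-f_{\mathbf z}(x')\big)^2d\Gamma+C\epsilon.\tag{6}$$
The first integral contains the sample and approximation errors. The second is the drift error.

## 3. Drift Errors

For a nonconstant polynomial $p$ let $Z_p=\{x\in X:|p(x)|=1\}$, and for constant $p$ let $Z_p=\emptyset$. Put $\zeta_p(x)=\operatorname{dist}(x,Z_p)$, with the value $1$ if $Z_p$ is empty. Also put $O_p(x,x')=|\bar p(x)-\bar p(x')|$. The next lemma explains why $D$ involves $d-1$: a clipped polynomial can change quickly only near a hypersurface.

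**Lemma 1.** *Let $\deg p\le k$, $0<\lambda\le1$ and $a=\lambda^s$.*

*(a) In any grid of cubes of side $\lambda$, the number of cubes meeting $\{x\in X:\zeta_p(x)\le2\lambda\}$ is $\lesssim a^{-D}$.*

*(b) $\min\{a,O_p(x,x')\}^2\le a^{2-s}\|p\|_{\rm Lip}^s|x-x'|^s$.*

*(c) If $\zeta_p(x)\ge\lambda/2$, then $\min\{a,O_p(x,x')\}^2\lesssim|x-x'|^s$.*

*Proof.* We use the following case of [19, Theorem 1.1]; see also [20]. For a nonzero polynomial of degree at most $n$ on $\mathbb R^d$, the proportion of a Euclidean ball of radius $\sigma$ lying within distance $\eta$ of its zero set is at most
$$\frac{16dn\eta}{\sigma}\Big(1+\frac{(4n+1)\eta}{\sigma}\Big)^{d-1}.$$
Apply this to $p^2-1$ with $\sigma=2\sqrt d$ and $\eta=3\sqrt d\,\lambda$. The cubes in (a) have total volume at most $Ck^d\lambda$, so there are at most $Ck^d\lambda^{1-d}=Ck^da^{-D}$ of them. If $Z_p$ is empty, (a) is trivial.

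Part (b) follows from $\min\{a,O_p\}^2\le a^{2-s}O_p^s$.

For (c), the box $B=\{x'\in X:|x'-x|\le\zeta_p(x)/2\}$ misses $Z_p$ and has sides at least $\zeta_p(x)/2$. So either $\bar p$ is constant on $B$, or $|p|<1$ on $B$. In the second case, Markov's inequality bounds each partial derivative on $B$ by $4k^2/\zeta_p(x)$. Hence $O_p(x,x')\le Ck^2|x-x'|/\lambda$ for $x'\in B$. The same bound holds outside $B$ because $O_p\le2$. Therefore $a^{2-s}O_p^s\le Ck^2a^{1-s}|x-x'|^s$. ∎

**Lemma 2.** *Let $\deg p\le k$ and $e_p=|\bar p-f_\rho|$. For $0<a\le1$ and any measurable $r:X\to(0,1]$,*
$$\int\min\{a,e_p\}^2dP\lesssim\|p-f_\rho\|_\rho^2+\epsilon a+\epsilon a^{2-s}\|p\|_{\rm Lip}^s,\tag{7}$$
$$\int_{\{\zeta_p\ge r/2\}}\min\{r^s,e_p\}^2dP\lesssim\|p-f_\rho\|_\rho^2+\epsilon.\tag{8}$$

*Proof.* We have $e_p(x)\le O_p(x,x')+|p-f_\rho|(x')+|x-x'|^s$. Hence
$$\min\{a,e_p(x)\}^2\le3\min\{a,O_p(x,x')\}^2+3|p-f_\rho|^2(x')+3a|x-x'|^s.$$
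Integrate against $\Gamma$. For (7) use Lemma 1(b). For (8) take $a=r(x)^s$ and use Lemma 1(c). ∎

**Lemma 3.** *For $i\in I$ we can write $y_i=f_\rho(x_i)+\eta_i+\xi_i$, where $\eta_i$ is a function of $x_i$ and*
$$|\eta_i|\lesssim\epsilon+1/m,\qquad\mathbb E(\xi_i|x_i)=0,\qquad\mathbb E(e^{|\xi_i|/4}|x_i)\le C.$$

*Proof.* By (2), $e^{|y|/4}$ has bounded expectation under all the conditional distributions. For $t\ge1$, the function $y\mapsto[y]_t$ has $C^s$ norm at most $3t$. By (1), the conditional means under $\rho^{(i)}$ and $\rho$ therefore differ by at most $3ti^{-b}+Ce^{-t/4}$. Take $t=4\log m$, and put $\xi_i=y_i-\mathbb E(y_i|x_i)$. ∎

For $l<L$ define
$$W_l=\int_{X_l\times X}\min\{a_l,O_{\hat p_l}(x,x')\}^2d\Gamma.$$

**Proposition 1.** *The drift error in (6) is at most $4\sum_{l<L}W_l+W$, where $W\ge0$ and $\mathbb EW\le C(\epsilon+m^{-2})$.*

*Proof.* Let $l^*=l^*(x,x')$ be the largest level at which $x$ and $x'$ share a cube. If $\min\{l(x),l(x')\}<l^*$, the two points have the same level $l<L$ and the same anchor. Then
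$$|f_{\mathbf z}(x)-f_{\mathbf z}(x')|\le2\min\{a_l,O_{\hat p_l}(x,x')\}.$$
Otherwise we use $|f_{\mathbf z}-\phi|\le2a_l$ on $X_l$, which gives $|f_{\mathbf z}(x)-f_{\mathbf z}(x')|\le5a_{l^*}$. So we may take $W=25\int a_{l^*}^2d\Gamma$.

The random grid separates $x$ and $x'$ at level $l+1$ with probability at most $\min\{1,d2^{l+1}|x-x'|\}$. Thus
$$\mathbb E\,a_{l^*}^2\le a_L^2+\sum_{l\ge0}2^{-2ls}\big(d2^{l+1}|x-x'|\big)^s\le m^{-2}+C|x-x'|^s.\qquad∎$$

## 4. Sample Error Estimate

Put $N_l(p)=\int_{X_l}(\Delta_p-\Delta_\rho)^2d\hat P_2$. We use two standard forms of Bernstein's inequality, each valid with probability at least $1-2e^{-t}$.

- For independent bounded nonnegative variables, the sum and its mean are each at most twice the other plus $Ct$.
- For independent centred variables with $\mathbb Ee^{|\xi_i|/4}\le C$, we have $|\sum c_i\xi_i|\le C(\sqrt{t\sum c_i^2}+t\max|c_i|)$.

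**Lemma 4.** *Let $\mathcal F$ be a nonrandom finite family of functions $X\to[0,4]$ with $\log|\mathcal F|\lesssim1$. With probability $1-O(1/m)$, the following hold.*

*(a) $I_1\ne\emptyset$ and $|I_2|\ge m/8$. Every cube $Q$ of level $l<L$ has $(P+\hat P)(Q\cap X_l)\lesssim1/m$. Every occupied cube of level $L$ has $P(Q)\lesssim\hat P_1(Q)$.*

*(b) $\int_{X_l}(\Delta_p-\Delta_\rho)^2dP_2\lesssim N_l(p)+1/m$ for all $p\in\Pi$ and $l<L$.*

*(c) $\int\varphi\,d\hat P\lesssim\int\varphi\,dP+1/m$ for all $\varphi\in\mathcal F$.*

*Proof.* The claims on $I_1$ and $I_2$ follow from Hoeffding's inequality. Condition on the shift $v$. There are polynomially many cubes. Apply Bernstein's inequality to the indicators of $\{i\in I_1,x_i\in Q\}$ and of $\{x_i\in Q\}$. For all cubes simultaneously, this gives
$$P(Q)\le4\hat P_1(Q)+\frac{C\log m}m,\qquad\hat P(Q)\le2P(Q)+\frac{C\log m}m.$$
So an unoccupied cube has $(P+\hat P)(Q)\lesssim1/m$, and an occupied one has $P(Q)\lesssim\hat P_1(Q)$. For $Q$ of level $l<L$, the set $Q\cap X_l$ is a union of at most $3^d$ unoccupied cubes. This proves (a).

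For (b), condition also on the coins and on the inputs indexed by $I_1$. The functions in (b) are then fixed, and the inputs indexed by $I_2$ remain independent. Bernstein's inequality and a union bound give (b). They also give (c), without conditioning. ∎

An anchor serves at most one cube of each level. Thus (a) implies, for every $\varphi\ge0$ and $l<L$,
$$\int_{X_l}\varphi(\nu(x))\,d(P+\hat P)\lesssim\int\varphi\,d\hat P_1.\tag{9}$$

**Lemma 5.** *There is a number $\varrho\lesssim1/m+\epsilon^2$ such that, with probability $1-O(1/m)$, for all $p\in\Pi$, $l<L$ and $h=h_{p,S}$,*
$$\big|\mathcal E_{\mathbf z}(h)-\mathcal E_{\mathbf z}(f_\rho)-\|h-f_\rho\|^2_{L^2(\hat P_1)}\big|\le\tfrac12\|h-f_\rho\|_{L^2(\hat P_1)}^2+\frac{C|S|\log m}m+\varrho,\tag{10}$$
$$\big|\mathcal E_l(\Delta_p)-\mathcal E_l(\Delta_\rho)-N_l(p)\big|\le\tfrac12N_l(p)+\varrho.\tag{11}$$

*Proof.* Condition on the coins, the shift and all inputs, and assume Lemma 4(a).

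The left side of (10) equals $\frac2m|\sum_{i\in I_1}(h-f_\rho)(x_i)(\eta_i+\xi_i)|$. Bound the $\eta_i$ terms by Cauchy–Schwarz and Lemma 3. Bound the $\xi_i$ terms by Bernstein's inequality with
$$t=\log(m|\Pi|)+|S|\log(2|G\times V|).$$
The numbers $e^{-t}$ sum to at most $1/m$ over all $(p,S)$. The arithmetic–geometric mean inequality now gives (10).

The left side of (11) equals
$$\frac2m\Big|\sum_{i\in I_2,\ x_i\in X_l}(\Delta_p-\Delta_\rho)(x_i)\big(\eta_i-\eta_{\iota(x_i)}+\xi_i-\xi_{\iota(x_i)}\big)\Big|.$$
By Lemma 4(a), each anchor occurs $\lesssim1$ times in this sum. So its $\xi$ part has the form $\sum_{i\in I}c_i\xi_i$ with $\max|c_i|\lesssim1$ and $\sum c_i^2\lesssim mN_l(p)$. Argue as before with $t=\log(mL|\Pi|)$. ∎

## 5. Approximation Error and Total Error

For each $\gamma\in[0,1]$ there is a nonrandom $p_\gamma\in\Pi$ with
$$\|p_\gamma-f_\rho\|_\rho^2\le Cm^{-\gamma},\qquad\|p_\gamma\|_{\rm Lip}\le Cm^{\kappa\gamma/s}.\tag{12}$$
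Indeed, take $t=m^{-\gamma/(2\theta)}$ in the definition of $\|f_\rho\|_{\theta,\infty}$. This gives $f\in H$ with $\|f-f_\rho\|_\rho\le2m^{-\gamma/2}$ and $\|f\|_H\le2m^{\kappa\gamma/s}$. For large $m$, (H1) gives an element of $\Pi$ within $2/m$ of $f$ in the norm $\|\cdot\|_{\rm Lip}$.

We now work on the events of Lemmas 4 and 5. The family $\mathcal F$ consists of the functions $\min\{a_l,e_p\}^2$ for $p\in\Pi$ and $l<L$, their restrictions to $\{\zeta_p\ge2^{-l}\}$, and the function $(h-f_\rho)^2$ constructed in the next proof.

**Proposition 2.** $\|\phi-f_\rho\|^2_{L^2(\hat P_1)}\lesssim m^{-\alpha}$.

*Proof.* Let $p=p_\alpha$. Take $a=m^{-1/(D+2)}$ if $\alpha\le2/(D+2)$, and $a=m^{-(1-\alpha)/D}$ otherwise. By (4) and (12),
$$\frac{a^{-D}}m+\min\{a^2,\epsilon a^{2-s}\|p\|_{\rm Lip}^s\}\le Cm^{-\alpha}.$$
Put $\lambda=a^{1/s}$. By Lemma 1(a), there is a nonempty $G_0\subset G$ with $|G_0|\lesssim a^{-D}$ such that every point of $Z_p$ is within $\lambda/2$ of $G_0$. Form $S$ by pairing each $z\in G_0$ with a nearest element of $V$ to $f_\rho(z)$. Let $h=h_{p,S}$ and $r(x)=\operatorname{dist}(x,G_0)$.

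With the unrounded values $f_\rho(z)$, the two envelopes in Step 1 enclose $f_\rho$ and differ by at most $2r^s$. Rounding changes the median by at most $1/m$. Hence
$$|h-f_\rho|\le2\min\{r^s,e_p\}+1/m.$$
On $\{r\le\lambda\}$, use (7) or the trivial bound $a^2$. On $\{r>\lambda\}$ we have $\zeta_p\ge r-\lambda/2\ge r/2$, so (8) applies. Therefore $\int(h-f_\rho)^2dP\lesssim m^{-\alpha}$. By Lemma 4(c), the same bound holds for $\hat P_1$.

For large $m$, the penalty in Step 1 dominates the term $C|S|\log m/m$ in (10). Comparing $\hat h$ with $h$ gives $\|\hat h-f_\rho\|^2_{L^2(\hat P_1)}\lesssim m^{-\alpha}$. Since $f_\rho$ competes in the definition of $\phi$, the distance from $\phi$ to $f_\rho$ is at most twice that from $\hat h$ to $f_\rho$. ∎

**Proposition 3.** *For every $l<L$, we have $N_l(\hat p_l)\lesssim\Lambda m^{-\alpha}$ and $W_l\lesssim\Lambda m^{-\alpha}$.*

*Proof.* For $x\in X_l$ and $p\in\Pi$,
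$$|\Delta_p-\Delta_\rho|(x)\le2\min\{a_l,e_p(x)\}+2\min\{a_l,e_p(\nu(x))\}.$$
By (9), Lemma 4(c) and (7),
$$N_l(p)\lesssim\|p-f_\rho\|_\rho^2+\epsilon a_l+\epsilon a_l^{2-s}\|p\|_{\rm Lip}^s+1/m.\tag{13}$$

We need a second bound. Put $\chi_l=\min\{a_l^2,a_l^{2-D}/m\}$. By Lemmas 1(a) and 4(a), the set $X_l\cap\{\zeta_p\le2^{1-l}\}$ has $(P+\hat P)$-mass $\lesssim\min\{1,a_l^{-D}/m\}$. At every other point $x\in X_l$, both $\zeta_p(x)$ and $\zeta_p(\nu(x))$ are at least $2^{-l}$. Using (8) in place of (7) at those points, we get
$$N_l(p)\lesssim\|p-f_\rho\|_\rho^2+\epsilon+\chi_l+1/m.\tag{14}$$
The same splitting for $p=\hat p_l$, with Lemma 1(c), gives
$$W_l\lesssim\chi_l+\epsilon.\tag{15}$$

Call level $l$ *critical* if $\chi_l>m^{-\alpha}$. If $D\le2$ then $\chi_l\le1/m$, and if $D>2$ then $\chi_l\le m^{-2/D}$. So at a critical level
$$D\alpha>2,\qquad a_l\le m^{-u},\qquad\epsilon a_l\le m^{-b-u},\qquad\epsilon a_l^{2-s}\le m^{-\beta}.\tag{16}$$
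By (12) and (13), at a critical level we therefore have
$$N_l(p_\gamma)\lesssim m^{-\gamma}\qquad\text{for all }0\le\gamma\le\min\{1,T\}.\tag{17}$$

*The bound on $N_l(\hat p_l)$.* At every level, $N_l(p_\alpha)\lesssim m^{-\alpha}$. This follows from (17) and (5) at critical levels, and from (14) at the others. For large $m$, the polynomial $p_\alpha$ competes in $M_l(j)$. Hence
$$\mathcal E_l(\Delta_{\hat p_l})\le F_l\le\mathcal E_l(\Delta_{p_\alpha})+\Lambda m^{-\alpha}.$$
Now (11) gives the first claim.

*The bound on $W_l$.* At a noncritical level, use (15). If $b=\infty$, then $W_l=0$. So let $l$ be critical and $b<\infty$. Choose $j'\in J$ within $\Lambda/(2m)$ of the infimum defining $F_l$. Since $\gamma:=\alpha_{j'}\le1$,
$$M_l(j')+\tfrac12\Lambda m^{-\gamma}\le F_l.\tag{18}$$

Suppose first that $\gamma>T$. By (18), the minimizer in $M_l(j')$ is feasible. Condition (ii) gives
$$\|\hat p_l\|_{\rm Lip}^s\le\Lambda m^{\kappa_{j'}\gamma}\le\Lambda m^{\beta-\alpha}.$$

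Suppose next that $\gamma\le T$. Then $\gamma\le b+u\le2b$ by (5), so $\varrho\lesssim m^{-\gamma}$. By (11) and (17),
$$\mathcal E_l(\Delta_{p_\gamma})-\min_{p\in\Pi}\mathcal E_l(\Delta_p)\le\tfrac32N_l(p_\gamma)+2\varrho\lesssim m^{-\gamma}.$$
The factor $\Lambda$ exceeds every power of $\log m$. So (18) shows that $p_\gamma$ is feasible for large $m$. Moreover,
$$\kappa\gamma\le\frac{\kappa\beta}{1+\kappa}=\beta-\frac\beta{1+\kappa}\le\beta-\alpha.$$
By (12), we again have $\|\hat p_l\|_{\rm Lip}^s\le\Lambda m^{\beta-\alpha}$.

In both cases, Lemma 1(b) and (16) give $W_l\le C\epsilon a_l^{2-s}\Lambda m^{\beta-\alpha}\le C\Lambda m^{-\alpha}$. ∎

**Proposition 4.** *Under (H1), (i) and (ii), for every $j\in J$,*
$$\sup_{\mathcal P(\theta_j,b_j)}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\lesssim\Lambda m^{-\alpha_j}.$$

*Proof.* On $X_l$ with $l<L$,
$$f_{\mathbf z}-f_\rho=(\phi-f_\rho)\circ\nu+(\Delta_{\hat p_l}-\Delta_\rho).$$
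By (9), Lemma 4(b) and Propositions 2 and 3, its square has $P_2$-integral $\lesssim\Lambda m^{-\alpha}$ over $X_l$.

On an occupied cube $Q$ of level $L$, the function $\phi-f_\rho$ oscillates by at most $2/m$, and $P(Q)\lesssim\hat P_1(Q)$. So $X_L$ contributes $\lesssim m^{-\alpha}$.

Sum over the levels, and insert these bounds and Propositions 1 and 3 into (6). The exceptional events contribute $O(1/m)$, because $|f_{\mathbf z}|\le2$. ∎

## 6. Lower Bounds

Here we assume only (H2). Let $P,P'$ be probability measures on $X$, and let $\|f\|_\infty\le1$ and $|f|_s\le1$. Denote by $\mathcal M(P,P',f)$ the following model. All conditional distributions are $N(f(x),1)$. The marginal $\rho_X^{(i)}$ is $P$ for $i\le m$ and $P'$ for $i>m$, and $\rho_X=P'$.

**Lemma 6.** *The model $\mathcal M(P,P',f)$ belongs to $\mathcal P(\theta,b)$ if*

- *$P$ can be transported to $P'$ with mean cost $|x-x'|^s$ at most $m^{-b}$; and*
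- *$f=Rg$ holds $P'$-almost everywhere, where $(|R|\,\|g\|_H)^s\|f\|_{L^2(P')}^{2\kappa(\theta)}\le1$.*

*Proof.* The transport gives (1). Condition (2) follows from $\mathbb E(e^{|y|/2}|x)\le2e^{5/8}<4$. Using $0$ and $Rg$ as approximants gives $\|f\|_{\theta,\infty}\le\|f\|_\rho^{1-\theta}(|R|\,\|g\|_H)^\theta\le1$. ∎

We use the following testing bound. If two sample laws are within $\frac14$ in total variation, then every statistic $F$ satisfies
$$\mathbb E(F-c)^2+\mathbb E'(F-c')^2\ge\tfrac38(c-c')^2.\tag{19}$$

For $z\in X\cap e_1^\perp$ and $|t|\le\frac12$, (H2) gives a point $z[t]$ on the segment from $z$ to $z+te_1$ with $g(z[t])=t$.

Let $d\ge2$, let $a>0$ be small, and put $\lambda=a^{1/s}$. The lattice $\lambda\mathbb Z^d\cap X\cap e_1^\perp$ contains $N$ disjoint pairs of neighbours $(z_n,z_n')$, with $ca^{-D}\le N\le a^{-D}$. Put $o=z_1'$. Assign to these $2N$ points any values in an interval of length $a$ containing $0$. These values extend to a function with $\|f\|_\infty\le1$ and $|f|_s\le1$ that does not depend on the first coordinate. Below, the value at each $z_n'$ is $0$, and all unspecified probability mass is placed at $o$.

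**Proposition 5.** *An exponent $\alpha$ attained on $\mathcal P(\theta,b)$ satisfies (4).*

*Proof.* Let $\mu=\frac14m^{-\min\{1,b\}}$ and $P'=(1-\mu)\delta_0+\mu\delta_{0[1/2]}$. Take $f_\pm(x)=\pm c\langle x,e_1\rangle$ for a small constant $c>0$. Let $P=\delta_0$ if $b\le1$, and $P=P'$ otherwise. Both models satisfy Lemma 6, and their sample laws are within $\frac14$ in total variation. By (19), one of the two risks is at least a constant times $\mu$. Thus $\alpha\le\min\{1,b\}$.

Now suppose that $\alpha>2/(D+2)$, which forces $d\ge2$, and that
$$(1+\kappa)\alpha>b+(2-s)u,\qquad u=(1-\alpha)/D.$$
After decreasing $\alpha$ slightly, we may assume that $\alpha<1$ and that the worst-case risk is $o(m^{-\alpha})$. Put
$$a=m^{-u},\qquad\mu=\frac1{4ma^2},\qquad t^s=m^{\alpha-b-2u}.$$
Then $N\mu\le\frac14$, $N\mu a^2\asymp m^{-\alpha}$, $N\mu t^s\le m^{-b}$ and $t\to0$.

For $\omega\in\{\pm1\}^N$ and $\sigma\in\{\pm1\}$, let $f_\omega(z_n)=\omega_na/2$. Let $P$ put mass $\mu$ at each $z_n$, and let $P'$ put mass $\mu$ at each $z_n[\sigma\omega_nt]$. Then $f_\omega=Rg$ on the support of $P'$, with $R=\sigma a/(2t)$. Also
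$$|R|^s\|f_\omega\|_{L^2(P')}^{2\kappa}\le m^{b+(2-s)u-(1+\kappa)\alpha}\to0.$$
So Lemma 6 applies for large $m$.

The sample law does not depend on $\sigma$. Averaged over $\sigma$, the risk is therefore at least
$$\frac\mu2\sum_n\mathbb E_\omega\big(f_{\mathbf z}(z_n[t])-\omega_na/2\big)^2.$$
Changing one coordinate of $\omega$ changes the sample law by $m\mu a^2/2=\frac18$ in relative entropy, and so by at most $\frac14$ in total variation. Average over $\omega$ and use (19). The risk is at least $cN\mu a^2\asymp m^{-\alpha}$, a contradiction. ∎

The next construction produces one sample law with two explanations. In the first, sampling is identical, and a few rare points show that a steep function should be extrapolated. In the second, those points are a product of the drift, and the same extrapolation is wrong on a much larger mass.

**Proposition 6.** *Suppose one algorithm attains $\alpha_1$ on $\mathcal P(\theta_1,\infty)$ and $\alpha_2$ on $\mathcal P(\theta_2,b_2)$, where $D\alpha_2>2$. Then $\alpha_1\le T_2$ or $\alpha_2+\kappa_1\alpha_1\le\beta_2$.*

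*Proof.* Suppose both inequalities fail, so that $b_2<\infty$. Decrease $\alpha_1$ and $\alpha_2$ slightly, keeping all the strict inequalities. We may then assume that $\alpha_2<1$ and that the two worst-case risks are $o(m^{-\alpha_1})$ and $o(m^{-\alpha_2})$. By Proposition 5 and (5), $\alpha_1>T_2\ge\alpha_2$ and $\alpha_2\le b_2$.

Write $b,u,\beta$ for $b_2,u_2,\beta_2$, and put
$$a=m^{-u},\quad\mu=\frac1{4m},\quad q=m^{\alpha_2-\alpha_1},\quad t^s=m^{\alpha_2-b-2u},\quad R=\frac at.$$
Then
$$N\mu\le\tfrac14,\qquad cm^{-\alpha_2}\le N\mu a^2\le\tfrac14m^{-\alpha_2},\qquad N\mu t^s\le\tfrac14m^{-b},\qquad t\le\lambda,\qquad R^s=m^{\beta-\alpha_2}.$$
We distinguish two cases.

- **Case A:** $\alpha_1\le b+u$. Then $(1+\kappa_2)\alpha_1>\beta$, because $\alpha_1>T_2$. Put $w=q^{1/s}$.
- **Case B:** $\alpha_1>b+u$. Put $w=0$.

In both cases $w\to0$ and $w^2\le q$. In Case A, $(t/w)^s=m^{\alpha_1-b-2u}\le a$, so the points $z_n[t/w]$ are defined. For $\omega\in\{0,1\}^N$, define $f_\omega$, $P_\omega$ and $P'_\omega$ as follows.

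| | $f_\omega(z_n)$ | mass | position under $P_\omega$ | position under $P'_\omega$ |
|---|---|---|---|---|
| $\omega_n=0$ | $wa$ | $\mu$ | $z_n[wt]$ | $z_n[t]$ |
| $\omega_n=1$ | $a$ | $q\mu$ | $z_n[t]$ | $z_n[t/w]$ in Case A, $z_n'$ in Case B |

Under either measure, the squared $L^2$ norm of $f_\omega$ is at most $N\mu a^2(q+w^2)\le m^{-\alpha_1}$.

*The first explanation.* On the support of $P_\omega$ we have $f_\omega=Rg$. Also
$$R^sm^{-\kappa_1\alpha_1}=m^{\beta-\alpha_2-\kappa_1\alpha_1}\to0.$$
Hence $\mathcal M(P_\omega,P_\omega,f_\omega)\in\mathcal P(\theta_1,\infty)$ for large $m$.

*The second explanation.* Moving the atoms with $\omega_n=0$ costs at most $N\mu t^s\le\frac14m^{-b}$.

In Case A, moving the other atoms costs at most $Nq\mu(t/w)^s=N\mu t^s$. On the support of $P'_\omega$ we have $f_\omega=wRg$, and
$$(wR)^sm^{-\kappa_2\alpha_1}=m^{\beta-(1+\kappa_2)\alpha_1}\to0.$$

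In Case B, the other atoms move a distance $\lambda$, at total cost at most $Nq\mu a\le\frac14m^{u-\alpha_1}\le\frac14m^{-b}$. Here $f_\omega=0$ on the support of $P'_\omega$.

So in both cases $\mathcal M(P_\omega,P'_\omega,f_\omega)\in\mathcal P(\theta_2,b)$ for large $m$.

*Comparison of the risks.* The two models have the same sample law. Write $\mathbb E_\omega$ for its expectation. Their risks satisfy
$$\mathcal R_1(\omega)\ge q\mu\sum_{n:\,\omega_n=1}\mathbb E_\omega\big(f_{\mathbf z}(z_n[t])-a\big)^2,\qquad\mathcal R_2(\omega)\ge\mu\sum_{n:\,\omega_n=0}\mathbb E_\omega\big(f_{\mathbf z}(z_n[t])-wa\big)^2.$$
Changing one coordinate of $\omega$ changes the law of one observation by at most $\mu$ in total variation. It thus changes the sample law by at most $m\mu=\frac14$. Averaging over $\omega$ and applying (19) gives
$$q^{-1}\max_\omega\mathcal R_1(\omega)+\max_\omega\mathcal R_2(\omega)\ge\tfrac3{16}N\mu(1-w)^2a^2\ge cm^{-\alpha_2}.$$
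Both terms on the left are $o(m^{-\alpha_2})$, which is a contradiction. ∎

**Proof of Theorem 1.** Sufficiency is Proposition 4, since $\Lambda=m^{o(1)}$. Proposition 5 shows that (i) is necessary. Proposition 6 shows that (ii) is necessary, because $\mathcal P(\theta_{j'},\infty)\subset\mathcal P(\theta_{j'},b_{j'})$. ∎

**Proof of Corollary 1.** Let $\alpha_j=\theta_j\min\{b_j,1\}$. Then
$$\kappa_j\alpha_j=\tfrac s2(1-\theta_j)\min\{b_j,1\}\le\tfrac s2(1-\alpha_j),\qquad(1+\kappa_j)\alpha_j\le b_j.$$
So (i) holds.

Let $d\le5$, $D\alpha_j>2$ and $\alpha_{j'}>T_j$. Since $T_j\ge\alpha_j$,
$$\kappa_{j'}\alpha_{j'}\le\tfrac s2(1-\alpha_j)=\Big(\frac{d-1}2-s\Big)u_j\le(2-s)u_j.$$
Together with $\alpha_j\le b_j$, this gives (ii).

Let $d\ge6$. Fix $b\in(2/D,1)$ and put $u=(1-b)/(D-2)$, so that $b+u<1$. First take $j=(1,b)$. Then $\alpha_j=b$, $T_j=b+u$ and $\beta_j-\alpha_j=(2-s)u$. Take $j'=(\theta',\infty)$, so that $\alpha_{j'}=\theta'$. As $\theta'\downarrow b+u$,
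$$\kappa_{j'}\alpha_{j'}\to\tfrac s2(1-b-u)=\frac{d-1-3s}2\,u>(2-s)u,$$
because $d>5+s$. So both alternatives in (ii) fail strictly for some $\theta'\in(b+u,1)$. By continuity, they still fail for $j=(\theta,b)$ with $\theta<1$ close to $1$. ∎

**Proof of Corollary 2.** If $D\le2$, condition (ii) is empty and all the assertions hold. So let $D>2$, and let $\alpha_j=\alpha^*(\theta_j,b_j)$.

(a) If $\alpha_{j'}>T_j\ge\alpha_j>2/D$, then (4) gives
$$\alpha_j+\kappa_{j'}\alpha_{j'}\le(1+\kappa_{j'})\alpha_{j'}\le b+\frac{(2-s)(1-\alpha_{j'})}D\le\beta_j.$$

(b) Put $\kappa_0=2(2-s)/(D(D-2))$. The stated inequality is equivalent to $\kappa\le\kappa_0$. For $D\alpha_j>2$, (4) gives
$$\beta_j-\alpha_j\ge\kappa\alpha_j+\kappa_0(1-\alpha_j).\tag{20}$$
If $\kappa\le\kappa_0$, the right side is at least $\kappa\ge\kappa\alpha_{j'}$, so (ii) holds.

If $\kappa>\kappa_0$, take $\alpha<1$ close to $1$ and $b=(1+\kappa)\alpha-(2-s)(1-\alpha)/D$. For $j=(\theta,b)$ we have $\alpha_j=\alpha$, and equality holds in (20). Thus $\beta_j<\alpha_j+\kappa$ and $T_j<1$. Condition (ii) then fails for $j'=(\theta,\infty)$, whose exponent is $1$.

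(c) When $D>2$, the inequality in (b) fails for small $\theta$. Finally, $D\le2$ is equivalent to $d\le1+2s$. ∎

## 7. Summary and Future Work

For spaces satisfying (H1) and (H2), including the Gaussian kernel space, Theorem 1 describes all families of worst-case exponents that one algorithm can attain in the model of [1]. In high dimension, knowing the drift exponent changes the attainable rates by a power of the sample size. From dimension six on, the exponents of [1] themselves cannot all be attained without information about the parameters.

The result concerns exponents of bounds that are uniform over a class. The hard distributions depend on $m$, and subpolynomial factors are not determined. Our algorithm searches a very large family, and we make no claim about its running time. It remains open whether the same region can be attained in polynomial time, and what the exact region is for spaces of finite smoothness.

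## References

[1] Nie, W.L. and Wang, C. (2016) Error Analysis of ERM Algorithm with Unbounded and Non-Identical Sampling. *Journal of Applied Mathematics and Physics*, **4**, 156-168.

[2] Zhou, D.X. (2008) Derivative Reproducing Properties for Kernel Methods in Learning Theory. *Journal of Computational and Applied Mathematics*, **220**, 456-463.

[3] Smale, S. and Zhou, D.X. (2009) Online Learning with Markov Sampling. *Analysis and Applications*, **7**, 87-113.

[4] Hu, T. and Zhou, D.X. (2009) Online Learning with Samples Drawn from Non-identical Distributions. *Journal of Machine Learning Research*, **10**, 2873-2898.

[5] Pan, Z.W. and Xiao, Q.W. (2009) Least-Square Regularized Regression with Non-i.i.d. Sampling. *Journal of Statistical Planning and Inference*, **139**, 3579-3587.

[6] Xiao, Q.W. and Pan, Z.W. (2010) Learning from Non-Identical Sampling for Classification. *Advances in Computational Mathematics*, **33**, 97-112.

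[7] Wang, C. and Zhou, D.X. (2011) Optimal Learning Rates for Least Squares Regularized Regression with Unbounded Sampling. *Journal of Complexity*, **27**, 55-67.

[8] Mazzetto, A. and Upfal, E. (2023) An Adaptive Algorithm for Learning with Unknown Distribution Drift. arXiv:2305.02252.

[9] Kpotufe, S. and Martinet, G. (2018) Marginal Singularity, and the Benefits of Labels in Covariate-Shift. arXiv:1803.01833.

[10] Chao, P. and Dobriban, E. (2023) Minimax Statistical Estimation under Wasserstein Contamination. arXiv:2308.01853.

[11] Hanneke, S. and Kpotufe, S. (2020) A No-Free-Lunch Theorem for MultiTask Learning. arXiv:2006.15785.

[12] Liu, H. and Gao, C. (2017) Density Estimation with Contaminated Data: Minimax Rates and Theory of Adaptation. arXiv:1712.07801.

[13] Barron, A., Birgé, L. and Massart, P. (1999) Risk Bounds for Model Selection via Penalization. *Probability Theory and Related Fields*, **113**, 301-413.

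[14] Yatchew, A. (1997) An Elementary Estimator of the Partial Linear Model. *Economics Letters*, **57**, 135-143.

[15] Lepski, O.V. (1990) On a Problem of Adaptive Estimation in Gaussian White Noise. *Theory of Probability and Its Applications*, **35**, 454-466.

[16] Arora, S. (1998) Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems. *Journal of the ACM*, **45**, 753-782.

[17] Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer, New York.

[18] Brown, L.D. and Low, M.G. (1996) A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation. *Annals of Statistics*, **24**, 2524-2535.

[19] Basu, S. and Lerario, A. (2021) Hausdorff Approximations and Volume of Tubes of Singular Algebraic Sets. arXiv:2104.05053.

[20] Wongkew, R. (1993) Volumes of Tubular Neighbourhoods of Real Algebraic Varieties. *Pacific Journal of Mathematics*, **159**, 177-184.
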